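# Learning with the Zero-One Loss without the Kernel Trick: Time-Accuracy Tradeoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $L^*_\gamma$ be the best $\gamma$-margin error rate in a convex class of predictors. The hinge-loss achieves error $(1+\alpha)L^*_\gamma+\epsilon$ with $\alpha=1/\gamma$, and it only needs an oracle that maximizes linear functionals over the class. For kernel halfspaces, Birnbaum and Shalev-Shwartz [2012] obtained smaller $\alpha$ by computing with the kernel itself, and reached $\alpha=o(1/\gamma)$ in polynomial time. We ask what the tradeoff is when only the oracle is available. For classes with the Rademacher complexity of a Hilbert ball, we show that it is $\alpha^{\Theta(\tau^2)}$, where $\tau=1/(\alpha\gamma)$. The lower bound is unconditional and holds even for classes within one percent of the unit ball of an RKHS. For binary classes and an oracle that optimizes over $k$ hypotheses jointly, we find a phase transition and determine its exact location. We also show that proper learners gain essentially nothing from the stronger oracle.

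## 1 Introduction

Large margin methods reach their hypothesis class in one of two ways. Kernel methods evaluate inner products. Boosting and conditional gradient methods call a routine that finds the hypothesis best correlated with a weighted sample. Either kind of access suffices for minimizing a convex loss. In this paper we show that they lead to different time-accuracy tradeoffs for the zero-one loss.

Let $H$ be a class of functions from $\mathcal X$ to $[-1,1]$ with $H=-H$, and let $F$ be its convex hull. Given a distribution over $\mathcal X\times\{\pm1\}$, write $L_{01}(h)=\mathbb P[h(x)\ne y]$ and $L_\gamma(f)=\mathbb P[yf(x)\le\gamma]$. From an i.i.d. sample $S$ of size $m$, a learner $A$ should find a classifier, of any form, that with high probability satisfies

$$L_{01}(A(S))\le(1+\alpha)L^*_\gamma+\epsilon\quad\text{where}\quad L^*_\gamma=\inf_{f\in F}L_\gamma(f).\tag{1}$$

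The learner knows $\mathcal X$ and the parameters, but sees $H$ only through an *oracle*. Given a finitely supported $c:\mathcal X\to\mathbb R$, the oracle returns some

$$h\in\operatorname*{argmax}_{h\in H}\ \sum_x c(x)h(x).\tag{2}$$

We charge one unit of time for a call, for an arithmetic operation, and for evaluating a returned function at a point. Throughout, $\tau=1/(\alpha\gamma)$.

Polynomially many calls suffice for minimizing the hinge-loss, so $\alpha=1/\gamma$ is easy. Much more is possible if $H$ is the unit ball $B_K$ of the RKHS of a kernel with $K(x,x)\le1$. A call supported on a single point $x$ then reveals $K(x,\cdot)$. One can therefore run the algorithm of Birnbaum and Shalev-Shwartz [2012], which composes $K$ with a power series. For $\alpha\ge5$ its runtime is $\exp(O(\tau\min\{\tau,\log(1/\gamma)\}))$, up to polynomial factors. This is polynomial for $\tau=\sqrt{\log(1/\gamma)}$.

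The statistical theory of large margins needs only one property of $B_K$. For all $r$ and all $x_1,\dots,x_r$,

$$\mathbb E_\sigma\sup_{h\in H}\frac1r\sum_{i=1}^r\sigma_ih(x_i)\le\frac1{\sqrt r},\tag{3}$$

where the $\sigma_i$ are independent uniform signs. We call a class with this property *Hilbert-like*. Can time be traded for accuracy in every Hilbert-like class, and at what rate? Does the kernel tradeoff at least survive a small perturbation of the ball?

Our main contribution answers both questions. Every Hilbert-like class can be learned in time $\alpha^{O(\tau^2)}$, up to polynomial factors, from polynomially many examples. Conversely, $\alpha^{\Omega(\tau^2)}$ calls are necessary, however many examples and however much computation the learner uses. This holds even if $B_K\subseteq H\subseteq1.01B_K$ for some unknown kernel $K$. Such a perturbation changes the hinge-loss guarantee by one percent. Yet it rules out $\alpha=o(1/\gamma)$ in polynomial time, and it raises the cost of a constant $\alpha$ from $\exp(\tilde O(1/\gamma))$ to $\exp(\Theta(1/\gamma^2))$.

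What the oracle lacks is the ability to optimize over products of hypotheses. We therefore also study binary classes with an oracle for $k$ hypotheses at a time. Birnbaum and Shalev-Shwartz proposed a program over odd polynomials as a recipe for designing kernels. We show that its constraints, restricted to degree $k$, determine exactly what *any* efficient learner can achieve with this oracle.

Section 4 treats online learning and malicious noise.

### 1.1 Additional related work

Shalev-Shwartz et al. [2011] gave the kernel algorithm for $\alpha=0$. Long and Servedio [2011] were the first to reach $\tau=\sqrt{\log(1/\gamma)}$ in polynomial time. The result closest to our upper bound is due to Diakonikolas et al. [2019], who learn Euclidean halfspaces properly in time $(1/\epsilon)^{\tilde O(\tau^2)}$. The idea of guessing about $\tau^2$ noisy examples appears there, and enumeration over subsamples goes back to Ben-David and Simon [2000]. We have no inner product to work with, so we use the guesses to build a filter, inside the smooth booster of Servedio [2003]. Guessing one scale at a time, as in chaining, gives the exact order of the exponent.

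Earlier lower bounds near $1/\gamma$ restrict the form of the algorithm. They cover convex surrogates on the original space [Long and Servedio, 2011, Ben-David et al., 2012] or on a feature space fixed in advance [Daniely et al., 2014]. Daniely [2016] handles all efficient algorithms, under a complexity assumption and for subpolynomial ratios. We restrict only the access to the class, as Hazan and Koren [2016] do in online learning. The learner may reweight, relabel and filter examples adaptively. Our bounds say nothing about learners that are given the kernel.

Limits on black-box boosting under other noise models were proved by Kalai and Servedio [2005] and Diakonikolas et al. [2021], using specially designed weak learners. Our oracles are exact maximizers. Hiding useful hypotheses behind useless ones is a device of Karbasi and Larsen [2024]. The duality between polynomial approximation and indistinguishability is well known [Bogdanov et al., 2016]. Gollakota et al. [2020] showed that the polynomial method is essentially optimal for correlational statistical queries. We are not aware of earlier work that determines the oracle complexity of Equation (1) as a function of $\alpha$.

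## 2 Main Results

The letter $C$ denotes universal constants, which may change from line to line. We begin with the upper bound.

**Theorem 1** *Let $5\le\alpha\le1/\gamma$, let $\epsilon,\delta\in(0,1/2)$, and let*
$$m\ge\frac C{\epsilon^2}\left(\frac{\tau^2}{\gamma^2}+\alpha^2\log\frac1\delta\right).$$
*There is a randomized learner with runtime $\alpha^{C\tau^2}\mathrm{poly}(m)$ that, for every Hilbert-like class and every distribution, satisfies Equation (1) with probability at least $1-\delta$.*

The exponent is optimal up to a constant factor. In all our batch lower bounds, the sample size may be any finite number that does not depend on $\mathcal X$.

**Theorem 2** *Let $\kappa\in(0,1/10]$, $\alpha\ge5$ and $\kappa\tau^2\ge100$. Let $A$ be a learner that makes at most*
$$Q=\tfrac1{10}\,\alpha^{\kappa\tau^2/750}$$
*calls. Then there are a kernel $K$, a convex Hilbert-like class with $B_K\subseteq H\subseteq(1+\kappa)B_K$, an oracle for $H$, and a distribution, with the following properties. Some $f\in B_K$ has $(1+\alpha)L_\gamma(f)\le1/3$, while $L_{01}(A(S))\ge0.45$ with probability at least $0.8$.*

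Since $\log(1/\gamma)=\log\alpha+\log\tau$, the two theorems identify the polynomial regime.

**Corollary 3** *Fix $\epsilon=0.1$ and $\kappa\in(0,1/10]$. Consider Hilbert-like classes that are within a factor $1+\kappa$ of an RKHS ball, and let $\gamma\to0$. For a sufficiently small constant $c$, achieving $\alpha=c/\gamma$ takes time $(1/\gamma)^{\Theta(1/c^2)}$. No learner with $\mathrm{poly}(1/\gamma)$ calls achieves $\alpha=o(1/\gamma)$.*

With the exact kernel, $\alpha=c/\gamma$ takes time $e^{O(1/c^2)}\mathrm{poly}(1/\gamma)$. The perturbation thus moves $1/c^2$ from a constant factor to the degree of the polynomial.

Next, we strengthen the oracle. Let $H\subseteq\{\pm1\}^{\mathcal X}$ with $H=-H$ and $|H|\le N$, where we think of $N$ as exponentially large. We no longer assume Equation (3). An *oracle of order $k$* receives points $x_i$ and functions $c_i:\{\pm1\}^k\to\mathbb R$, and returns a tuple in $H^k$ that maximizes $\sum_ic_i(h_1(x_i),\dots,h_k(x_i))$. For example, it can find the best product, majority vote, or decision tree of a given shape built from $k$ hypotheses. For $\gamma\in(0,1)$ define

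$$a_k(\gamma)=\min\Big\{\max_{z\in[-1,1]}|p(z)|\ :\ p\text{ an odd polynomial},\ \deg p\le k,\ p\ge1\text{ on }[\gamma,1]\Big\},\tag{4}$$

and let $\alpha^*_k=(a_k(\gamma)-1)/2$.

**Theorem 4** *Fix $k\ge1$ and $\gamma\in(0,1)$, and consider learners with an oracle of order $k$.*

*(a) Equation (1) is achievable with $\alpha=\alpha_k^*$, with probability $1-\delta$, in time $\mathrm{poly}(2^k,1/\gamma,1/\epsilon,\log(N/\delta))$.*

*(b) For every $\alpha\in[0,\alpha^*_k)$ there are $\epsilon,c>0$, depending only on $k,\gamma,\alpha$, such that for all large $N$, every learner with at most $cN$ calls violates Equation (1) on some instance with probability at least $0.8$.*

The number of calls therefore jumps from polylogarithmic in $N$ to at least linear in $N$ at $\alpha_k^*$. Part (a) adapts known arguments, and the new content is part (b). The thresholds are as follows.

**Lemma 5** *We have $a_k(\gamma)=\Theta\big(1+\frac1{k\gamma}\big)$. Moreover,*
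$$a_1(\gamma)=a_2(\gamma)=\frac1\gamma,\qquad a_3(\gamma)=a_4(\gamma)=\frac{2(1+\gamma+\gamma^2)^{3/2}}{3\sqrt3\,\gamma(1+\gamma)}.$$

In particular, optimizing over pairs does not help. The polynomial that attains $a_3$ is the cubic in Lemma 4 of Birnbaum and Shalev-Shwartz [2012]. It was offered there as an example, and it turns out to give an optimal learner for orders three and four.

Finally, call a learner *proper* if it outputs $\mathrm{sign}(b+\sum_iw_ih_i)$, where the $h_i$ were returned by the oracle and $b,w_i$ are real. For $k=1$ the learner in Theorem 4(a) is proper and has $1+\alpha=(1+\gamma)/(2\gamma)$. No order improves the leading term.

**Theorem 6** *For proper learners, the conclusion of Theorem 4(b) holds for every $k$ and every $\alpha\ge0$ with $1+\alpha\le(1-C\sqrt\gamma)/(2\gamma)$.*

## 3 Proofs

We write $\hat L$ for empirical losses, and use symmetrization and contraction for Rademacher averages. We also use the following margin bound [Bartlett and Mendelson, 2002]. If a class $G$ has Rademacher average at most $\mathcal R$ on every $m$ points, then for a fixed $\mu>0$, with probability $1-\delta$, all $q\in\mathrm{conv}(G)$ satisfy

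$$L_{01}(\mathrm{sign}\,q)\le\hat L_\mu(q)+C\Big(\mathcal R/\mu+\sqrt{\log(1/\delta)/m}\Big).\tag{5}$$

The next fact is standard.

**Claim 7** *Using the oracle (2), the average absolute loss or hinge-loss on $r$ points can be minimized over $B\cdot F$, up to an additive $\xi$, in time $\mathrm{poly}(r,B,1/\xi)$.*

Indeed, targets may be clipped to $[-B,B]$, and each objective is a maximum, over $c$ in a box, of an expression that is affine in $c$ and in the predictor. One updates $c$ by online gradient ascent [Zinkevich, 2003], lets the oracle play a best response, and averages the responses.

### 3.1 Proof of Theorem 1

The first step is to approximate an unknown function with respect to an unknown distribution, by guessing.

**Lemma 8** *Given a distribution $P$ on $m$ examples and $s\in(0,1)$, one can draw in time $\mathrm{poly}(m,1/s)$ a random $g\in F$ with the following property. For every $f\in F$, every $\Lambda\ge2$ and every distribution $\nu\le\Lambda P$,*
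$$\mathbb P\big[\,\mathbb E_\nu|f-g|\le s\,\big]\ge\Lambda^{-C/s^2}.$$

**Proof** Let $s_j=2^{-j}$ and $g_0=0$. For $0\le j<\lceil\log_2(1/s)\rceil$, stage $j$ is as follows, with $r=1024/s_j^2$. Draw $x_1,\dots,x_r$ from $P$, and draw independent integers $n_1,\dots,n_r$ with $\mathbb P[n_i=n]=2^{-|n|}/3$. Set $v_i=g_j(x_i)+n_is_j/16$. Let $g_{j+1}\in F$ minimize $\frac1r\sum_i|g(x_i)-v_i|$ up to $s_j/16$. The output is the last function constructed.

We have $\mathbb E_\nu|f-g_0|\le s_0$. Suppose that $\mathbb E_\nu|f-g_j|\le s_j$, and call the points of stage $j$ *good* if

$$\frac1r\sum_i|f-g_j|(x_i)\le4s_j\quad\text{and}\quad\sup_{g\in F}\Big(\mathbb E_\nu|f-g|-\frac1r\sum_i|f-g|(x_i)\Big)\le\frac{s_j}4.$$

The supremum is nonnegative, since $g=f$ is allowed. Under $\nu^r$ its mean is at most $2/\sqrt r=s_j/16$, by symmetrization, contraction and Equation (3). Two applications of Markov's inequality show that the points are good with probability at least $1/2$ under $\nu^r$. Hence they are good with probability at least $\Lambda^{-r}/2$ under $P^r$.

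For good points, let $n_i^*$ be $16(f-g_j)(x_i)/s_j$ rounded toward zero. Then $\sum_i|n_i^*|\le64r$, so we draw exactly these integers with probability at least $3^{-r}2^{-64r}$. In that case $|v_i-f(x_i)|\le s_j/16$ for all $i$. The triangle inequality gives $\frac1r\sum_i|f-g_{j+1}|(x_i)\le3s_j/16$, and so $\mathbb E_\nu|f-g_{j+1}|\le7s_j/16\le s_{j+1}$.

Each stage therefore succeeds with conditional probability at least $\Lambda^{-68r}$. The values of $r$ grow geometrically and sum to $O(1/s^2)$. ∎

We now build a weak learner. Set
$$\eta=\frac1{1+\alpha}\le\frac16,\qquad s=\frac{\alpha\gamma}{600},\qquad\theta=24s.$$
Let $\phi(u)$ be $u/\theta$ clipped to $[-1,1]$, and let $\chi(u)$ be $2-|u|/\theta$ clipped to $[0,1]$. Define
$$G=\{h\cdot(\chi\circ g):h\in H,\ g\in F\}\ \cup\ \{\phi\circ g:g\in F\}.$$

**Lemma 9** *Let $P$ be a distribution on the sample such that $P[yf(x)\le\gamma]\le\eta$ for some $f\in F$. In time $\mathrm{poly}(m)$ one can find, with probability at least $\alpha^{-C\tau^2}$, a function $q\in G$ with $\mathbb E_P[yq(x)]\ge\gamma/12$.*

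**Proof** Draw $g$ by Lemma 8. Call the oracle with the weights $P_iy_i\chi(g(x_i))$ to obtain $h$. Return the better of $h\cdot(\chi\circ g)$ and $\phi\circ g$.

Let $U$ be the set of examples with $yf(x)\le\gamma$, and let $\nu$ be proportional to $P\cdot(1+1_U/\eta)$. The normalizing constant lies in $[1,2]$, so $\nu\le(2+\alpha)P$. With probability at least $\alpha^{-C\tau^2}$ we have $\mathbb E_\nu|f-g|\le s$, and then

$$\mathbb E_P|f-g|\le2s\quad\text{and}\quad\mathbb E_P\big[1_U|f-g|\big]\le2s\eta.\tag{6}$$

Suppose first that the examples outside $U$ with $|g|\le\theta$ have mass at least $1/6$. Outside $U$ we have $yf\chi(g)\ge\gamma\chi(g)$, and everywhere $|f\chi(g)|\le2\theta+|f-g|$. Therefore
$$\mathbb E_P[yf\chi(g)]\ge\frac\gamma6-2\theta\eta-2s\eta=\frac\gamma6-50s\eta\ge\frac\gamma{12}.$$
The oracle's answer $h$ does at least as well as $f$.

Otherwise, the examples outside $U$ with $|g|>\theta$ have mass at least $2/3$. Those among them with $yg<-\theta$ have $|f-g|>\theta$, so by Equation (6) their mass is at most $2s/\theta=1/12$. Thus $P[yg>\theta]\ge7/12$, which gives $\mathbb E_P[y\phi(g)]\ge1/6$. ∎

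**Claim 10 (Servedio, 2003)** *Let $\beta\in(0,1)$ and $\lambda\in(0,1)$. SmoothBoost calls its weak learner only on distributions with $P_i\le1/(\beta m)$. Suppose each call returns a $[-1,1]$-valued $q$ with $\mathbb E_P[yq(x)]\ge\lambda$. Then it stops after $O(1/(\beta\lambda^2))$ rounds, and the average $\bar q$ of the returned functions has $\hat L_{\lambda/5}(\bar q)\le\beta$.*

Our learner runs SmoothBoost with $\lambda=\gamma/12$ for each $\beta\in\{1/m,\dots,(m-1)/m\}$. In each round it repeats Lemma 9 up to $\alpha^{C\tau^2}\log(m/\delta)$ times, and abandons the run if no attempt reaches correlation $\lambda$. It returns $\mathrm{sign}\,\bar q$ from the completed run with the least $\beta$, or an arbitrary classifier if there is none. The runtime is as claimed.

Fix $f\in F$ with $(1+\alpha)(L_\gamma(f)-L^*_\gamma)\le\epsilon/8$. Let $\beta^*$ be the least multiple of $1/m$ that exceeds $(1+\alpha)\hat L_\gamma(f)$. By Hoeffding's inequality, $\beta^*\le(1+\alpha)L^*_\gamma+\epsilon/2$ with probability $1-\delta/3$. On this event, Equation (1) is trivial if $\beta^*\ge1$. Otherwise, every distribution in the run with $\beta^*$ satisfies the assumption of Lemma 9, so that run completes with probability $1-\delta/3$. The output then has $\hat L_{\gamma/60}(\bar q)\le\beta^*$.

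The maps $\phi$ and $\chi$ are $O(\tau)$-Lipschitz. By contraction and the identity $4uv=(u+v)^2-(u-v)^2$, the Rademacher average of $G$ is $O(\tau/\sqrt m)$. Equation (5), with $\mu=\gamma/60$ and confidence $\delta/3$, completes the proof. ∎

### 3.2 Proof of Theorem 2

Let $u_j=e_j-\frac1n\mathbf 1\in\mathbb R^n$ for $j\in[n]$. The base $\alpha$ in the lower bound comes from the base $n$ in the next lemma. It is a vector version of the small subgaussian constant of a rare event [Kearns and Saul, 1998].

**Lemma 11** *Let $n\ge3$ and let $T_1,\dots,T_M$ be independent and uniform on $[n]$. For all $c\in\mathbb R^M$ and $t\ge2$,*
$$\mathbb P\Big[\big\|\textstyle\sum_ic_iu_{T_i}\big\|>t\|c\|\Big]\le n^{-t^2/30}.$$

**Proof** Let $\ell=\ln n\ge1$ and $\psi(z)=e^z-1-z$. For $v\perp\mathbf 1$ we claim that

$$\mathbb E\,e^{\langle v,u_{T_1}\rangle}=\frac1n\sum_je^{v_j}\le1+\frac{\psi(\|v\|)}n\le e^{\|v\|^2/\ell}.\tag{7}$$

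The first inequality holds because $\sum_jv_j=0$ and $\sum_j|v_j|^p\le\|v\|^p$ for $p\ge2$. For the second, put $z=\|v\|$. If $z\ge\ell$, then $1+\psi(z)/n\le e^z\le e^{z^2/\ell}$. If $z\le\ell$, then $\psi(z)\le z^2\psi(\ell)/\ell^2\le nz^2/\ell$.

Assume $\|c\|=1$. Let $W_i=\sum_{j\le i}c_ju_{T_j}$, which is orthogonal to $\mathbf 1$, and let
$$Z=\sum_i2c_i\langle W_{i-1},u_{T_i}\rangle\cdot1\Big[\max_{j<i}\|W_j\|\le t\Big].$$
Applying Equation (7) conditionally, one term at a time, gives $\mathbb Ee^{\lambda Z}\le e^{4\lambda^2t^2/\ell}$ for all $\lambda$. If $\|W_M\|>t$, then the first index $i$ with $\|W_i\|>t$ satisfies $t^2<\|W_i\|^2\le Z+1$. Hence $Z\ge3t^2/4$. By Chernoff's bound this has probability at most $\exp(-9\ell t^2/256)\le n^{-t^2/30}$. ∎

**The instance.** Let $n=\lceil4(1+\alpha)\rceil\le5\alpha$ and $b=n\gamma\le5/\tau$. Take $\mathcal X=[M]$ with the uniform distribution, where $M$ is large. Independently for each $x$, draw a uniform label $y(x)\in\{\pm1\}$ and an independent uniform *type* $T_x\in[n]$. Define
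$$K(x,x')=\tfrac12\,1[x=x']+b^2y(x)y(x')\langle u_{T_x},u_{T_{x'}}\rangle.$$
The ball $B_K$ consists of the functions
$$x\mapsto v_x/\sqrt2+b\,y(x)\langle w,u_{T_x}\rangle,\qquad\|v\|^2+\|w\|^2\le1.$$
Let $B_0$ be the subset with $w=0$, and let $H=\mathrm{conv}\big(B_K\cup(1+\kappa)B_0\big)$. Then $B_K\subseteq H\subseteq(1+\kappa)B_K$. Since $\tau^2\ge1000$, we have $(1+\kappa)^2K(x,x)\le1$, so $H$ is Hilbert-like.

Let $f\in B_K$ be given by $v=0$ and $w=-u_1/\|u_1\|$. As $\langle u_1,u_j\rangle=-1/n$ for $j\ne1$ and $\|u_1\|<1$, we have $y(x)f(x)>b/n=\gamma$ whenever $T_x\ne1$. With probability tending to one as $M\to\infty$, the points of type 1 form a fraction of at most $1/(3(1+\alpha))$. In that case $(1+\alpha)L_\gamma(f)\le1/3$.

**The oracle.** For a query $c\neq0$, let $W=\sum_xc(x)y(x)u_{T_x}$. The maximum of Equation (2) over $B_K$ is $(\|c\|^2/2+b^2\|W\|^2)^{1/2}$. The maximum over $(1+\kappa)B_0$ is at least $(1/2+\kappa)^{1/2}\|c\|$, and it is attained at
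$$h_c=\frac{(1+\kappa)\,c}{\sqrt2\,\|c\|}.$$
Put $t=\sqrt\kappa/b$, so that $t^2\ge\kappa\tau^2/25\ge4$. If $\|W\|\le t\|c\|$, then $h_c$ is a maximizer over $H$, and our oracle returns it. Otherwise it returns any maximizer. It answers $c=0$ with $h_0=0$.

**The learner.** Consider the *dummy run* of $A$, in which every query $c$ is answered by $h_c$, cut off after $Q$ calls. Conditioned on the labels, the sample and the coins of $A$, its queries are fixed and the types are still independent and uniform. By Lemma 11, the real run coincides with the dummy run except with probability $Qn^{-t^2/30}\le0.1$.

The output of the dummy run is independent of the labels of the points outside the sample. By Hoeffding's inequality, its error is at least $0.45$ with probability tending to one as $M\to\infty$. For large $M$, all three events hold with probability above $0.8$. By averaging, we can fix labels and types for which this remains true. ∎

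### 3.3 Proofs of Theorem 4 and Lemma 5

**Part (a).** Let $p$ attain the minimum in Equation (4). Since $|p|\le1/\gamma$ on $[-1,1]$, its coefficients have $\ell_1$ norm at most $B=2^{Ck}/\gamma$. Let $H'$ be the class of products of an odd number, at most $k$, of members of $H$. An oracle of order $k$ implements Equation (2) for $H'$, and $|H'|\le N^k$.

For $f\in F$ we have $p\circ f\in B\cdot\mathrm{conv}(H')$. As in Birnbaum and Shalev-Shwartz [2012],
$$[1-y\,p(f(x))]_+\le(1+a_k(\gamma))\,1[yf(x)\le\gamma].$$
Claim 7 and the Rademacher bound for finite classes therefore yield a function $g$ whose expected hinge-loss is at most $(1+a_k(\gamma))L^*_\gamma+\epsilon$.

We round as in Kalai et al. [2005]. For $t$ uniform on $[-1,1]$, the probability that $\mathrm{sign}(g(x)-t)\ne y$ is at most $\frac12[1-yg(x)]_+$. Some threshold thus has error at most $(1+\alpha_k^*)L^*_\gamma+\epsilon/2$. A fresh sample finds a threshold within $\epsilon/2$ of it. ∎

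For the lower bounds, a *block* is a list of binary functions on $\mathcal X=[M]$. The distribution on $\mathcal X$ is uniform and the labels are a function $y(x)$. The oracle breaks ties by a fixed order on all $k$-tuples of binary functions.

**Lemma 12** *Let $\omega$ be a random variable that determines the labels. Given $\omega$, let $D_1,\dots,D_J$ be i.i.d. blocks of size $k$. Let $D^*$ be a conditionally independent block of size $n\ge k$, each of whose sublists of size $k$ has the conditional law of $D_1$. Put $H_0=\bigcup_j\pm D_j$ and $H=H_0\cup\pm D^*$. If a learner makes at most $Q$ calls, then its runs on $H$ and on $H_0$, with the same sample and coins, coincide except with probability $\binom nkkQ/J$.*

**Proof** For a set $I\subseteq[n]$ of size $k$, let $D_0$ be the corresponding sublist of $D^*$, and let $H_I=H_0\cup\pm D_0$. In the run on $H_I$, call a block *essential* if some returned function belongs, up to sign, to that block and to no other. At most $kQ$ blocks are essential. The blocks $D_0,\dots,D_J$ are exchangeable given $\omega$, the sample and the coins. Hence $D_0$ is essential with probability at most $kQ/J$.

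Suppose the runs on $H$ and $H_0$ differ, and consider the first call at which they do. The answer for $H$ contains a function outside $H_0$ and lies in $H_I^k$ for some $I$. Since $H_0\subseteq H_I\subseteq H$, the run on $H_I$ agrees with the run on $H$ up to and including this call. So $D_0$ is essential for this $I$. A union bound over $I$ completes the proof. ∎

We apply the lemma with $n$ independent of $N$ and $J=\lfloor(N/2-n)/k\rfloor$. Then $|H|\le N$, and the failure probability is at most $0.1$ when $Q\le cN$ for a suitable $c=c(n,k)$ and $N$ is large.

**Part (b).** A limit of optimal polynomials for margins $\gamma'\downarrow\gamma$ is feasible for $\gamma$, so $a_k(\gamma')\to a_k(\gamma)$. Since $2(1+\alpha)<1+a_k(\gamma)$, we can fix $\gamma'\in(\gamma,1)$ such that $\eta=1/(1+a_k(\gamma'))$ satisfies $(1+\alpha)\eta<1/2$.

Let $v(z)$ be the vector of odd powers of $z$ of degree at most $k$. We claim that
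$$0\in(1-\eta)\,\mathrm{conv}\,v([\gamma',1])+\eta\,\mathrm{conv}\,v([-1,1]).$$
If not, a separating hyperplane gives an odd polynomial $p$ of degree at most $k$ with $(1-\eta)\min_{[\gamma',1]}p>\eta\max_{[-1,1]}|p|$. After rescaling, this contradicts the definition of $a_k(\gamma')$. Hence there is a distribution $\pi$ on $[-1,1]$ with $\pi([\gamma',1])\ge1-\eta$ whose odd moments up to order $k$ vanish.

Let $\omega$ be a uniformly random labeling. Independently for each block and each $x$, draw $\zeta\sim\pi$. Given $\zeta$, let the values $y(x)h(x)$, for $h$ in the block, be independent signs with mean $\zeta$. Lemma 12 applies.

Consider the vector of these $k$ signs in a block $D_j$. The product of any $d$ of its coordinates has mean $\mathbb E\zeta^d$, which is zero for odd $d$. Its law is therefore invariant under negation, and so $H_0$ is independent of the labels. It follows that the error of the run on $H_0$ tends to $1/2$ in probability as $M\to\infty$.

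On the other hand, let $f$ be the average of $D^*$. By Hoeffding's inequality, each point is a margin error of $f$ with probability at most $\eta'=\eta+e^{-n(\gamma'-\gamma)^2/2}$, independently of the other points. Choose $n$ and $\epsilon$ so that $(1+\alpha)\eta'+\epsilon<1/2$. For large $M$, the run on $H$ violates Equation (1) with probability above $0.8$. We fix an instance by averaging. ∎

**Proof of Lemma 5.** The case $k\le2$ is immediate. The cubic
$$p(z)=\frac{z(1+\gamma+\gamma^2-z^2)}{\gamma(1+\gamma)}$$
is concave on $[0,1]$ and equals $1$ at $\gamma$ and at $1$. It attains the stated maximum at $z_0=\sqrt{(1+\gamma+\gamma^2)/3}\in(\gamma,1)$. For a better cubic $q$, the function $(q-p)/z$ would be nonnegative at $\gamma$ and $1$ and negative at $z_0$. This is impossible, since it is affine in $z^2$.

For general $k$, Bernstein's inequality applied to $p(\sin t)$ gives $a_k(\gamma)\,k\arcsin\gamma\ge1$. Also $a_k(\gamma)\ge1$. For the upper bound, let $r\ge k/4$ be the largest odd integer with $2r-1\le k$, and let
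$$p(z)=\int_0^z\frac{\sin^2(r\arcsin u)}{u^2}\,du.$$
This is an increasing odd polynomial of degree $2r-1$. The integrand is at most $\min\{r^2,u^{-2}\}$, and it is at least $4r^2/\pi^2$ for $u\le1/r$. Hence $p(1)/p(\gamma)\le\frac{\pi^2}2\max\{1,\frac1{r\gamma}\}$. ∎

### 3.4 Proof of Theorem 6

We may assume that $\gamma$ is small, since otherwise the statement is vacuous. Put
$$\gamma'=\gamma+\gamma^2,\qquad\eta=\gamma'+\gamma^{3/2},\qquad R=\lceil1/\gamma\rceil,\qquad\lambda=4^{-kR}/24.$$
Each point independently receives a uniform label, and is *hard* with probability $\lambda$ and *easy* otherwise. These choices form $\omega$. Generate the blocks as in the previous proof, with a different law for $\zeta$. At an easy point, $\zeta=\gamma'$. At a hard point, independently for each block, $\zeta=-1$ with probability $\eta$ and $\zeta=\gamma'$ otherwise. Lemma 12 applies again.

The easy points force a linear combination to spread its weight over many blocks. Such a combination then fails on the hard points.

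**Lemma 13** *Let $J\ge R$. For any fixed coefficients, a thresholded linear combination of the members of $D_1,\dots,D_J$ errs at a given point with probability at least $\lambda(1/2-O(\sqrt\gamma))$.*

**Proof** Write the prediction as $\mathrm{sign}(b+yY)$, where $Y=\sum_{j,i}w_{ji}\xi_{ji}$ and $\xi_{ji}=yh_{ji}$. The variable $Y$ is independent of $y$. The conditional error probability is
$$e(Y)=\tfrac12\,1[\mathrm{sign}(b+Y)=-1]+\tfrac12\,1[\mathrm{sign}(b-Y)=1].$$
It is nonincreasing and satisfies $e(Y)+e(-Y)=1$. If $\mathbb P[Y\le0\mid\text{easy}]\ge2\lambda$, the error is at least $(1-\lambda)\lambda\ge\lambda/2$. Assume from now on that this is not the case.

The *head* consists of the $R$ blocks whose coefficients have the largest $\ell_1$ norms, and the other blocks form the *tail*. Let $\rho$ be the total $\ell_1$ norm of the head, and let $\mu$ be the sum of the tail coefficients.

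At an easy point, the $\xi_{ji}$ are independent with mean $\gamma'\le1/2$. The head contributes $-\rho$ with probability at least $4^{-kR}$. Each $\xi_{ji}$ has kurtosis at most $3$, so the centered tail $Z$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}$, and Cauchy–Schwarz applied to the negative part gives $\mathbb P[Z\le0]\ge1/12$. Thus $Y\le\gamma'\mu-\rho$ with probability at least $2\lambda$, and our assumption forces $\rho<\gamma'\mu$. Rescale so that $\mu=1$. Then $\rho\le2\gamma$, and every tail block has norm at most $\rho/R\le2\gamma^2$.

Now consider a hard point. Each $\xi_{ji}$ can be generated from a uniform sign by overwriting it with $\mathrm{sign}\,\zeta$ with probability $|\zeta|$. This couples the head with a symmetric variable $V_1$, at expected distance at most $\rho\,\mathbb E|\zeta|=O(\gamma^2)$.

The tail has mean $\mathbb E\zeta\le-\gamma^{3/2}$ and is a sum of independent block contributions of size $O(\gamma^2)$. We use the $L^1$ Berry–Esseen theorem [Goldstein, 2010]: a sum of independent centered variables $X_j$ with total variance $\sigma^2>0$ is within Wasserstein distance $\sum_j\mathbb E|X_j|^3/\sigma^2$ of $N(0,\sigma^2)$. It couples the centered tail with a centered, possibly degenerate, Gaussian $V_2$ at expected distance $O(\gamma^2)$.

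Take the two couplings to be independent, so that $V=V_1+V_2$ is symmetric. Markov's inequality gives $\mathbb P[Y>V]=O(\gamma^2/\gamma^{3/2})$. Hence, at a hard point, $\mathbb Ee(Y)\ge\mathbb Ee(V)-O(\sqrt\gamma)=1/2-O(\sqrt\gamma)$. ∎

The labels and hypothesis values at different points are i.i.d., and halfspaces in $\mathbb R^{Jk}$ have finite VC dimension. So, with probability tending to one as $M\to\infty$, *every* proper predictor built from $H_0$ has error at least $\lambda(1/2-O(\sqrt\gamma))$.

Choose $n\ge k$ with $e^{-n\gamma^4/2}\le\lambda\gamma^2$. With probability tending to one, the average of $D^*$ has margin error at most $\lambda(\eta+2\gamma^2)=\lambda\gamma(1+O(\sqrt\gamma))$. Take $\epsilon=\lambda\sqrt\gamma$. If the constant in the theorem is large enough, then every proper predictor built from $H_0$ violates Equation (1) for $H$. Lemma 12 and averaging complete the proof. ∎

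## 4 Extension to other learning models

Birnbaum and Shalev-Shwartz [2012] carried their tradeoff to two further models. The exact kernel is needed in both.

### 4.1 Online learning

Here the learner predicts each label before seeing it. For $\tau=\sqrt{\log(1/\gamma)}$, the Perceptron with their kernel comes within $0.1$ of $1+\alpha$ times the best margin error rate after $\mathrm{poly}(1/\gamma)$ rounds. No learner with polynomially many calls per round can do the same for perturbed balls.

**Theorem 14** *Let $\kappa,\alpha,\tau,Q$ be as in Theorem 2, and let $M\ge C\alpha$. Suppose an online learner makes at most $Q$ calls in $M$ rounds. Then there are a class and oracle as in Theorem 2, and a sequence of length $M$, on which some $f\in B_K$ makes at most $M/(3(1+\alpha))$ margin errors, while the learner makes at least $0.45M$ mistakes with probability at least $0.8$.*

**Proof** Present the points $1,\dots,M$ of Section 3.2 in order. The dummy run is independent of the types, so it coincides with the real run with probability at least $0.9$. In the dummy run each label is independent of the past and of the current prediction, so the number of mistakes is binomial with mean $M/2$. The number of points of type 1 is binomial with mean $M/n$. Chernoff's bound and averaging complete the proof. ∎

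### 4.2 PAC learning with malicious noise

In this model, some $f\in F$ has $yf(x)>\gamma$ almost surely under a clean distribution. Each example is independently replaced, with probability $\eta$, by one chosen by an adversary. Error is measured on the clean distribution.

**Theorem 15** *Let $11\gamma\le\eta\le1/28$. Hilbert-like classes can be learned to error $1/3$, with probability $0.9$, in time $(1/\eta)^{O(\eta^2/\gamma^2)}\mathrm{poly}(1/\gamma)$. Every such learner needs at least $\frac1{10}(1/\eta)^{\Omega(\eta^2/\gamma^2)}$ calls.*

**Proof** Run the learner of Theorem 1 with $\alpha=1/(4\eta)-2$ and $\epsilon=1/12$. Let $\hat\eta$ be the fraction of replaced examples. The boosting analysis holds for any sample, so the output has $\gamma/60$-margin error at most $(1+\alpha)\hat\eta+1/m$ on the noisy sample. Following Birnbaum and Shalev-Shwartz, we compare with the sample before replacement, on which the margin error is larger by at most $\hat\eta$. Equation (5) and Hoeffding's inequality give error at most $(2+\alpha)\eta+\epsilon=1/3$.

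For the lower bound, take the instance of Section 3.2 with $\kappa=1/10$ and $\alpha=1/(3\eta)-1$. Then $\alpha\ge\max\{5,\eta^{-1/2}\}$ and $\tau\ge3\eta/\gamma\ge33$. Let the clean distribution be uniform on the points whose type is not 1. The remaining points have mass at most $\eta$, so the adversary can make the examples uniform on $\mathcal X$. An error of $0.45$ on $\mathcal X$ implies a clean error of at least $0.45-\eta>1/3$. ∎

Polynomially many calls thus tolerate a noise rate of order $\gamma$ and no more. The rate $\gamma\sqrt{\log(1/\gamma)}$ of Long and Servedio [2011] does not extend to this setting.

## 5 Summary and Open Problems

We have shown that with a linear optimization oracle, the time-accuracy tradeoff for Hilbert-like classes is $\alpha^{\Theta(\tau^2)}$, even within a fixed small distortion of an RKHS ball. For binary classes and oracles of order $k$, the tradeoff has a phase transition exactly at $(a_k(\gamma)-1)/2$. For proper learners the transition stays near $1/(2\gamma)$ for every $k$.

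Our bounds match for each fixed $\kappa$, but Theorem 1 does not improve as $\kappa\to0$. It remains open how the faster kernel tradeoff emerges in this limit. We also do not know whether a proper learner can attain Theorem 1, or whether it has an online counterpart for classes of small sequential complexity.

## References

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

S. Ben-David and H. Simon. Efficient learning of linear perceptrons. In *NIPS*, 2000.

S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs. In *NIPS*, 2012.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

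A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

I. Diakonikolas, D. M. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*, 2019.

I. Diakonikolas, R. Impagliazzo, D. M. Kane, R. Lei, J. Sorrell, and C. Tzamos. Boosting in the presence of Massart noise. In *COLT*, 2021.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38, 2010.

A. Gollakota, S. Karmalkar, and A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. arXiv preprint, 2020.

E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

A. Kalai and R. Servedio. Boosting in the presence of noise. *JCSS*, 71, 2005.

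A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. In *FOCS*, 2005.

A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. In *ALT*, 2024.

M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *UAI*, 1998.

P. M. Long and R. Servedio. Learning large-margin halfspaces with more malicious noise. In *NIPS*, 2011.

R. Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 4, 2003.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40, 2011.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
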